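# On the choice of the Kuelbs norm for autoregressive processes in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** The componentwise estimator of the autocorrelation operator $\rho$ of an ARB(1) process uses principal components computed in an auxiliary Hilbert norm, the Kuelbs norm. Ruiz-Medina and Álvarez-Liébana (2019) assume that these components approximate $\rho$ in $\mathcal L(B)$. This paper asks whether that can always be arranged by choosing the Kuelbs norm well. In $L^p$, $p\neq2$, the answer changes when the approximation numbers of $\rho$ decay like $n^{-|1/2-1/p|}$, and in $\mathcal C([0,1])$ at the rate $n^{-1/2}$. With a larger exponent, a suitable norm always exists. With a smaller one, there is a bounded nondegenerate process for which the estimator is inconsistent for all choices of Hilbert norm and truncation order, even data-dependent ones. The spaces in which principal components can always be made a Schauder basis are also studied. All their subspaces have the approximation property, but they need not be isomorphic to Hilbert space. Asking for an unconditional basis characterizes Hilbert space.

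## 1. Introduction

Inference for functional time series usually starts by reducing the dimension with principal components. For autoregressive processes in a Hilbert space, the basic theory is in the monograph of Bosq (2000). Hörmann and Kidziński (2015) weakened its spectral assumptions. Caponera and Panaretos (2022) obtained rates for Tikhonov estimators, and Mas and Roche (2026) obtained minimax prediction rates. In this setting spectral projections are contractions, so they approximate every compact operator when the covariance is injective.

A Banach space $B$ has no spectral theorem of its own. Labbas and Mourid (2002) embed $B$ in the Hilbert space $\widetilde H$ of Kuelbs (1970), and prove consistency in $\mathcal L(\widetilde H)$. Ruiz-Medina and Álvarez-Liébana (2019), cited below as [RA], study consistency in $\mathcal L(B)$. Their Assumption A3 requires that
$$\|\rho-\Pi_k\rho\|_{\mathcal L(B)}\longrightarrow0,\qquad k\to\infty, \tag{A3}$$
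where $\Pi_k$ projects onto the first $k$ principal components in $\widetilde H$.

The Kuelbs norm is not part of the model. It depends on functionals and weights that the statistician selects, and the principal components change with that selection. This raises a question: *is (A3) a restriction on the process, or only on the choice of the norm?*

The known expansion theorems do not decide it. For Gaussian vectors, every orthonormal expansion converges almost surely in $B$ (Itô and Nisio, 1968), and Bay and Croix (2017) construct a particular one by successive maximization of variance. Fonf, Johnson, Pisier and Preiss (2003) study almost sure expansions for general laws, with no orthogonality requirement. Condition (A3) needs orthogonality together with uniform convergence on a compact set. Schauder bases that are orthogonal in the Cameron–Martin space appear as a hypothesis in Candellero and Kendall (2018). Kuo (1975) obtains such bases after replacing $B$ by a smaller space. We know of no earlier result deciding whether they always exist in a given non-Hilbertian space with a basis.

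Two answers are given here. Theorem 5.1 concerns the space. It shows that such bases can fail to exist in $\mathcal C([0,1])$ and in $L^p$, $p\ne2$, and it constructs a non-Hilbertian space in which they always exist. Theorem 5.2 concerns the operator, and finds the critical degree of compactness for (A3).

The negative results rest on Grothendieck's trace criterion and on the matrix of Davie (1973). The closest earlier work is that of Figiel and Johnson (2016), who relate trace formulas to finite-rank approximations preserving a chain of subspaces. Here such a chain is encoded in the law of the innovations, so that both population and empirical principal components nearly preserve it. The non-Hilbertian example is a subspace of the space of Johnson (1980).

Section 2 fixes notation and lists the results used. The lemmas are stated in Section 3 and proved in Section 4. Section 5 contains the main theorems, Section 6 gives examples, and Section 7 records what remains open.

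## 2. Preliminaries

Let $B$ be a real, separable, infinite-dimensional Banach space. An ARB(1) process is the stationary solution of
$$X_n=\rho(X_{n-1})+\varepsilon_n,\qquad n\in\mathbb Z,$$
where $\rho\in\mathcal L(B)$ has spectral radius less than one, and the $\varepsilon_n$ are i.i.d. and centred, with $\mathrm E\|\varepsilon_0\|^2<\infty$. For $f\in B^*$ put
$$Cf=\mathrm E\{f(X_0)X_0\},\qquad C_nf=\frac1n\sum_{i=0}^{n-1}f(X_i)X_i,\qquad D_nf=\frac1{n-1}\sum_{i=0}^{n-2}f(X_i)X_{i+1}.$$
Throughout, **$C$ is injective**, which makes $\rho$ identifiable. A *covariance* means the injective covariance operator of a centred, square-integrable random element of $B$. Its reproducing kernel Hilbert space $\mathcal H$ is compactly and densely embedded in $B$.

More generally, a *pair* $(Z,\mathcal H)$ is a Banach space with a compactly and densely embedded Hilbert space. For a pair, define $C:Z^*\to\mathcal H$ by $\langle Cf,h\rangle_{\mathcal H}=f(h)$, and write $[f,g]=f(Cg)$. An operator $T$ on $Z$ is *symmetric* if $TC=CT^*$. A Schauder basis $(h_j)$ of $Z$ is *uncorrelated* if its coefficient functionals satisfy $[f_i,f_j]=\delta_{ij}$. In that case $h_j=Cf_j$, and $(h_j)$ is orthonormal in $\mathcal H$.

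An *auxiliary norm* is any norm on $B$ given by a continuous inner product. It is a *Kuelbs norm* if
$$\|x\|_{\widetilde H}^2=\sum_nt_nF_n(x)^2,\qquad t_n>0,\quad\sum_nt_n=1,$$
where the $F_n$ are unit functionals that are norming, that is, $\sup_n|F_n(x)|=\|x\|$.

Given an auxiliary norm, let $(C_j,\phi_j)$ be the eigenelements of the covariance of $X_0$ in the completion $\widetilde H$, with $C_1\ge C_2\ge\dots>0$. Setting $f_j=C_j^{-1/2}\langle\cdot,\phi_j\rangle_{\widetilde H}$ gives
$$\Pi_k=\sum_{j\le k}\langle\cdot,\phi_j\rangle_{\widetilde H}\phi_j=\sum_{j\le k}f_j(\cdot)\,Cf_j,\qquad[f_i,f_j]=\delta_{ij}.\tag{1}$$
Define $f_{n,j}$ and $\widetilde\Pi_{n,k}$ in the same way from the positive eigenvalues of $C_n$. A *componentwise estimator* is
$$\widetilde\rho_n=\widetilde\Pi'_{n,l}\sum_{j\le k}f_{n,j}(\cdot)\,D_nf_{n,j},\tag{2}$$
where the prime allows a second auxiliary norm for the outer projection. The estimator of [RA] uses one Kuelbs norm and $l=k$.

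The approximation numbers are $s_n(\rho)=\inf\{\|\rho-T\|:\operatorname{rank}T<n\}$. A space is *$d$-Euclidean* if its Banach–Mazur distance to a Hilbert space is at most $d$. The following results are used.

**(F1)** If $Y$ fails the approximation property, there are $y_i\in Y$ and $g_i\in Y^*$ with $\sum\|g_i\|\|y_i\|<\infty$, $\sum g_i(y_i)=1$, and $\sum g_i(y)y_i=0$ for all $y\in Y$ (Grothendieck; see Lindenstrauss and Tzafriri, 1977, Theorem 1.e.4).

**(F2)** If all closed subspaces of $B$ have the approximation property, then $B$ has type $2-\epsilon$ and cotype $2+\epsilon$ for every $\epsilon\in(0,1)$ (Szankowski, 1978).

**(F3)** Every $n$-dimensional space is $\sqrt n$-Euclidean (John). Every $n$-dimensional subspace of $L^p$ is $n^{|1/2-1/p|}$-Euclidean (Lewis, 1978).

**(F4)** A space whose finite-dimensional subspaces are uniformly complemented is isomorphic to a Hilbert space (Lindenstrauss and Tzafriri, 1971).

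**(F5)** The 2-convexified Tsirelson space is reflexive, contains no copy of $\ell^2$, and has a normalized 1-unconditional basis $(e_j)$. There is a constant $d$ such that, for every $N$, all subspaces of dimension at most $N$ of some tail $\overline{\operatorname{span}}\{e_j:j\ge m\}$ are $d$-Euclidean (Johnson, 1980; Pisier, 1989, Chapter 13).

**(F6)** The dual of a reflexive ultraproduct is the ultraproduct of the duals (Heinrich, 1980).

**(F7)** A self-adjoint linear relation in a Hilbert space is the orthogonal sum of its multivalued part and the graph of a self-adjoint operator (Arens, 1961).

## 3. Assumptions and auxiliary results

The following assumptions are imposed only where stated.

**Assumption H1($\theta$).** Here $0<\theta\le1/2$. There is a constant $c$ such that every $n$-dimensional subspace of $B$ is $cn^\theta$-Euclidean.

**Assumption H2($p$).** Here $1\le p\le\infty$ and $p\ne2$. The space $B$ has a complemented subspace isomorphic to $\ell^p$, or to $c_0$ if $p=\infty$.

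The first two lemmas construct Kuelbs norms.

**Lemma 3.1.** *Let $Z$ be reflexive. Suppose that either $\mathcal H\hookrightarrow Z\hookrightarrow B$, or $B\hookrightarrow Z$ and the norm of $Z$ dominates a Kuelbs norm, all embeddings being dense. Suppose that $(Z,\mathcal H)$ is a pair with an uncorrelated basis. Then there is a Kuelbs norm on $B$, with simple eigenvalues, such that $(C_j^{1/2}\phi_j)$ is the image of that basis under an automorphism of $Z$. The partial sum projections of the new basis agree with $\Pi_k$ on $B\cap Z$.*

**Lemma 3.2.** *Let $\alpha:B\to\ell^2$ and $\beta:\ell^2\to B$ be compact. There are two Kuelbs norms, with simple eigenvalues, whose projections satisfy $\|\alpha\Pi_k-\alpha\|\to0$ and $\|\Pi'_k\beta-\beta\|\to0$.*

For the negative results, consider sequences $g_i\in B^*$ and $y_i\in B$, and put
$$\nu=\sum_i\|g_i\|\|y_i\|<\infty,\qquad M=\sum_ig_i(\cdot)y_i,\qquad\tau(T)=\sum_ig_i(Ty_i).\tag{3}$$
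Thus $|\tau(T)|\le\nu\|T\|$. Define $S_n:\ell^2_n\to B$ by $S_na=n^{-1/2}\sum_{i=0}^{n-1}a_iX_i$.

**Lemma 3.3.** *Suppose that $\|\rho\|\le1$ and $M^2=\rho^2=(M\rho)^2=0$. There are bounded innovations, with injective covariance, for which the following hold.*

*(a) For every projection $\Pi=\sum_{j\le k}f_j(\cdot)Cf_j$ with $[f_i,f_j]=\delta_{ij}$, one has $|\tau(\Pi)|\le1/2$ and $|\tau(\Pi\rho)|\le1/2$.*

*(b) Almost surely, for all large $n$, one has $|\tau(T)|\le1/2$ simultaneously for all $T=S_n\Lambda$ with $\Lambda\in\mathcal L(B,\ell^2_n)$, $\|\Lambda S_n\|\le2$ and $\|T\|\le2$.*

*Remark 3.1.* Every estimator (2) has the form $S_n\Lambda$ with $\|\Lambda S_n\|\le2$. Indeed, $C_n=S_nS_n^*$ and $D_n=\frac n{n-1}S_nJS_n^*$, where $J$ is the truncated shift. The vectors $S_n^*f_{n,j}$ are orthonormal. Hence $\Lambda S_n=\frac n{n-1}P'JP$, with $P$ and $P'$ orthogonal projections. The bound persists if the outer projection is omitted, or if the terms of (2) receive weights in $[0,1]$. It therefore covers ridge estimators as well.

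**Lemma 3.4.** *Under H2($p$), put $\theta=|1/2-1/p|$. There are $\rho$ and a representation (3) with $M^2=\rho^2=(M\rho)^2=0$ and*
$$\|\rho\|\le\tfrac12,\qquad\tau(\rho)=1,\qquad s_n(\rho)=O(n^{-\theta}\log^2n).$$

The last lemma replaces the spectral theorem in spaces that are only locally Euclidean. Its point is that the rank bound does not depend on the covariance.

**Lemma 3.5.** *There is an absolute constant $K_0$ with the following property. For all $d\ge1$, $n\ge1$ and $\epsilon>0$ there is $N=N(d,n,\epsilon)$ such that the following holds. Let $(Z,\mathcal H)$ be a pair, with $Z$ reflexive and all its subspaces of dimension at most $N$ being $d$-Euclidean. Given unit vectors $x_1,\dots,x_n\in Z$ and $g_1,\dots,g_n\in Z^*$, there is a symmetric projection $P$ with*
$$\operatorname{rank}P\le N,\qquad\|P\|\le K_0d,\qquad\|Px_i-x_i\|\le\epsilon,\qquad\|P^*g_i-g_i\|\le\epsilon.$$

## 4. Proofs of Lemmas

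### Proof of Lemma 3.1

Let $(g_j)$ be the given coefficient functionals. Their span $W_0$ is dense in $Z^*$ by reflexivity. Fix a norming sequence $(F_n)$ of unit functionals on $B$. In the second case of the lemma, take that of the dominated Kuelbs norm. In both cases there is a space $W\subset B^*\cap Z^*$ of countable dimension that is dense in $Z^*$ and contains every $F_n$.

We first move $W_0$ onto $W$ while preserving $[\cdot,\cdot]$. The argument is a back-and-forth construction, as in Grivaux (2003). For $w\ne0$ let
$$R_wg=g-2\frac{[g,w]}{[w,w]}\,w.$$
If $[f,f]=[f',f']=1$ and $f\neq-f'$, then $R_{f+f'}R_f$ preserves the form, sends $f$ to $f'$, and fixes everything orthogonal to both. It tends to $I$ in $\mathcal L(Z^*)$ when either of $f,f'$ tends to the other.

Start from $U_0=I$ and $E_0=\{0\}$. We construct form-preserving automorphisms $U_m$ and increasing finite-dimensional spaces $E_m\subset W_0$ with
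$$U_mE_m\subset W,\qquad U_{m+1}=U_m\text{ on }E_m,\qquad\|U_{m+1}-U_m\|\le2^{-m-2}.$$

- At even steps, take the first $g_j\notin E_m$, and orthonormalize $U_mg_j$ against $U_mE_m$ to obtain $f$. Approximate $f$ by a normalized $f'\in W$ orthogonal to $U_mE_m$.
- At odd steps, take the first member of a fixed spanning sequence of $W$ that is not in $U_mE_m$, and orthonormalize it to obtain $f'$. Approximate $f'$ by a normalized $f\in U_mW_0$ orthogonal to $U_mE_m$.

The approximations exist by density and by continuity of the Gram–Schmidt process. Put $U_{m+1}=R_{f+f'}R_fU_m$ and $E_{m+1}=E_m+\mathbb RU_m^{-1}f$.

The limit $U$ is a form-preserving automorphism with $UW_0=W$. So the functionals $f_j=Ug_j$ are orthonormal and span $W$. They are the coefficient functionals of the basis $(Cf_j)$, which is the image of the original basis under $(U^*)^{-1}$.

Choose $c_1>c_2>\dots>0$ such that $u_j=\sqrt{c_j}f_j$ satisfies $\sum\|u_j\|_{B^*}^2<\infty$. Put $q=\sum u_j^2$. Each $F_n$ is a finite sum $\sum_ja_{nj}u_j$. Hence, for every $\delta$,
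$$q=\Big(2\delta-\delta^2\sum_ja_{nj}^2\Big)F_n^2+\sum_j(u_j-\delta a_{nj}F_n)^2.$$
For small $\delta=\delta_n>0$, the first coefficient lies in $(0,1)$, and $\sum_j\|u_j-\delta a_{nj}F_n\|^2\le1+\sum_j\|u_j\|^2$. Average these identities with weights $2^{-n}$ and normalize the nonzero functionals. This shows that $q$ is a constant multiple of a squared Kuelbs norm, and rescaling the $c_j$ makes the constant one.

The map $x\mapsto(u_j(x))_j$ identifies the completion with $\ell^2$, where the covariance is $\operatorname{diag}(c_j)$. Thus $C_j=c_j$ and $C_j^{1/2}\phi_j=Cf_j$. ∎

### Proof of Lemma 3.2

A compact operator from or into $\ell^2$ is the norm limit of its coordinate truncations. One can therefore factor out of it a diagonal operator whose entries tend slowly to zero. Also, if $Z$ is a Hilbert space, every pair $(Z,\mathcal H)$ has an uncorrelated basis, by the singular value decomposition of the embedding.

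Write $\alpha=\kappa\alpha_1$, with $\kappa$ compact on $\ell^2$ and $\alpha_1$ bounded. Let $Z$ be the completion of $B$ for $(\|\alpha_1x\|^2+\|x\|_0^2)^{1/2}$, where $\|\cdot\|_0$ is any Kuelbs norm. Then $\alpha$ extends to a compact operator on $Z$. Lemma 3.1 gives basis projections $\Pi_k$ in $Z$, and their adjoints tend strongly to $I$. Hence $\alpha\Pi_k\to\alpha$ in $\mathcal L(Z,\ell^2)$, and so in $\mathcal L(B,\ell^2)$.

For $\beta$, consider the compact operator $\gamma(h,a)=h+\beta a$ on $\mathcal H\oplus\ell^2\cong\ell^2$. Write $\gamma=\gamma_1\kappa$ with $\kappa$ compact. Since $\mathcal H$ is dense in $B$, we have $\gamma_1e_i=\sum_{l\ge0}h_{il}$, with $h_{il}\in\mathcal H$ and $\|h_{il}\|\le4^{-i-l}$ for $l\ge1$. On $\ell^2(\mathbb N\times\mathbb N_0)$ define
$$\gamma_2e_{i0}=h_{i0},\qquad\gamma_2e_{il}=2^{i+l}h_{il}\quad(l\ge1).$$
This operator is bounded. Moreover $\gamma_1=\gamma_2\gamma_3$, for the bounded operator $\gamma_3e_i=e_{i0}+\sum_{l\ge1}2^{-i-l}e_{il}$.

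Let $Z$ be the range of $\gamma_2$, with the quotient Hilbert norm. Both $\beta$ and the inclusion of $\mathcal H$ are compact into $Z$. The space $\mathcal H$ is dense in $Z$, because it contains every $\gamma_2e_{il}$. Lemma 3.1 now gives $\Pi_k'\beta\to\beta$ in $\mathcal L(\ell^2,Z)$, and hence in $\mathcal L(\ell^2,B)$. ∎

### Proof of Lemma 3.3

*Step 1: a chain of subspaces.* Every word of length five in $M$ and $\rho$ vanishes. For each member $x$ of a dense sequence in turn, list its images under the words of lengths $4,3,2,1,0$. Both operators send each listed vector to zero or to an earlier one. Deleting the vectors that depend linearly on their predecessors gives spaces $\{0\}=V_0\subset V_1\subset\cdots$, with dense union, such that
$$\dim V_j=j,\qquad MV_j+\rho V_j\subset V_{j-1}.$$
Choose inductively a biorthogonal system $(v_j,v_j^*)$ with $\|v_j\|=1$ and $V_j=\operatorname{span}(v_1,\dots,v_j)$.

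If $T$ has range in $V_n$, then
$$\tau(T)=\operatorname{tr}(TM|_{V_n})=\operatorname{tr}(MT|_{V_n})=\sum_{j\le n}v_j^*(MTv_j).$$
Since $v_j^*M$ vanishes on $V_j$, it follows that $|\tau(T)|\le\nu\sum_{j\le n}\|v_j^*\|\operatorname{dist}(Tv_j,V_j)$.

Fix a decreasing sequence $\epsilon_j\in(0,1/2]$ with $12\nu\sum\|v_j^*\|\epsilon_j\le1/2$. Then $|\tau(T)|\le1/2$ for every $T$ satisfying, for some $n$,
$$\operatorname{dist}(Tv_j,V_j)\le4\epsilon_j\ \ (j\le n),\qquad\|T-T'\|\le4\epsilon_n\ \text{ for some }T'\text{ with range in }V_n.\tag{4}$$

*Step 2: the innovations.* Let $\xi_{ij}$ be independent and uniform on $[-1,1]$, and put
$$\varepsilon_i=\sum_j\lambda_j\xi_{ij}v_j,\qquad X_i=\varepsilon_i+\rho\varepsilon_{i-1}.$$
Let $X_i^{(j)}\in V_j$ and $S_n^{(j)}$ be obtained by keeping only the first $j$ terms of each innovation. Set $\lambda_1=1$, and suppose that $\lambda_1,\dots,\lambda_j>0$ have been chosen.

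Let $R_{n,j}$ be the least $R$ such that every unit vector of $V_j$ equals $S_n^{(j)}a$ with $\|a\|\le R$. Given the past, $X_i^{(j)}$ has a density in $V_j$. So $R_{n,j}<\infty$ almost surely for $n\ge j$. By the ergodic theorem, $S_n^{(j)}S_n^{(j)*}$ converges to a covariance that is nonsingular on $V_j$. Hence $R_{n,j}$ converges almost surely to a finite constant.

Choose $r_j\ge3/\lambda_j$, larger than this constant, with $\mathrm P(\sup_{n\ge j}R_{n,j}>r_j)\le2^{-j}$. Put $\lambda_{j+1}=\epsilon_j/(4r_j)$, which is at most $\lambda_j/2$.

The innovations are bounded, and their covariance is injective. Moreover,
$$\|X_i-X_i^{(j)}\|\le\epsilon_j/r_j,\qquad\|S_n-S_n^{(j)}\|\le\epsilon_j/r_j.\tag{5}$$
Almost surely, for all large $n$,
$$R_{n,j}\le r_j\quad\text{for every }j\le n.\tag{6}$$
Indeed, the Borel–Cantelli lemma handles all but finitely many $j$, and convergence in $n$ handles the others.

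*Step 3: proof of (b).* Assume (6), and put $A=\Lambda S_n$. For $j\le n$, write $v_j=S_n^{(j)}a$ with $\|a\|\le r_j$. Then
$$Tv_j=S_n^{(j)}Aa+(S_n-S_n^{(j)})Aa+T(S_n^{(j)}-S_n)a.$$
By (5), this gives the first part of (4).

Next, $S_n^{(n)}$ is a bijection onto $V_n$, so $\|a\|\le r_n\|S_n^{(n)}a\|$ for all $a$. With (5), this gives $\|a\|\le2r_n\|S_na\|$, and therefore $\|\Lambda\|\le4r_n$. Thus $T'=S_n^{(n)}\Lambda$ satisfies the second part of (4).

*Step 4: proof of (a).* On $L^2(\Omega)$ define $Sa=\mathrm E\{aX_0\}$ and $S^{(j)}a=\mathrm E\{aX_0^{(j)}\}$. Then $\|S-S^{(j)}\|\le\epsilon_j/r_j$.

We have $\Pi=S\Lambda_0$, with $\Lambda_0x=\sum_jf_j(x)f_j(X_0)$, and $\Lambda_0S$ is an orthogonal projection. Also $\|\Lambda_0\rho S\|\le1$, because $f_j(\rho X_0)=\mathrm E\{f_j(X_1)\mid X_0\}$ and the $f_j(X_1)$ are orthonormal. So both $T=\Pi$ and $T=\Pi\rho$ have the form $S\Lambda$ with $\|\Lambda S\|\le1$.

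Since $v_j=S(3\xi_{0j}/\lambda_j)$, we obtain $\operatorname{dist}(Tv_j,V_j)\le\epsilon_j$. Finally, $\|T-S^{(n)}\Lambda\|\le\|\Lambda\|\epsilon_n/r_n$, and $r_n\to\infty$. Hence (4) holds for large $n$. ∎

### Proof of Lemma 3.4

We recall Davie's matrix in the form given by Lindenstrauss and Tzafriri (1977, Theorem 2.d.3), with random orthogonal matrices in place of characters. For $k\ge0$, let $U_k$ be independent Haar orthogonal matrices of order $3\cdot2^k$. Let $P_k$ consist of the first $2^{k+1}$ rows of $U_k$, multiplied by $2^{-(k+1)/2}$. Let $Q_k$ consist of the other $2^k$ rows, multiplied by $2^{-k/2}$. On finitely supported block sequences put
$$(Rx)_k=P_kx_k+Q_{k+1}x_{k+1},\qquad(Lz)_k=P_k^{\mathsf T}z_k-Q_k^{\mathsf T}z_{k-1},\qquad z_{-1}=0.$$
Since $P_kQ_k^{\mathsf T}=0$ and $P_kP_k^{\mathsf T}=Q_{k+1}Q_{k+1}^{\mathsf T}$, we have $RL=0$. Thus $A=LR$ satisfies $A^2=0$. Its nonzero blocks are $A_{00}=P_0^{\mathsf T}P_0$ and
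$$A_{kk}=P_k^{\mathsf T}P_k-Q_k^{\mathsf T}Q_k\ \ (k\ge1),\qquad A_{k,k+1}=-A_{k+1,k}^{\mathsf T}=P_k^{\mathsf T}Q_{k+1}.$$
The block $A_{00}$ has trace one, and the other diagonal blocks have trace zero.

For $k\ge1$ and a fixed unit vector $u$, the quantity $2^k\langle A_{kk}u,u\rangle$ is a centred $O(1)$-Lipschitz function of the uniform unit vector $U_ku$. Given $U_k$, each entry of $2^kA_{k,k+1}$ is such a function of a column of $U_{k+1}$. By concentration on the sphere, each of these quantities exceeds $c\sqrt{(k+1)2^{-k}}$ in modulus with probability at most $2e^{-c_0c^2(k+1)}$, for an absolute $c_0>0$. By polarization, only $O(4^k)$ of them are needed at level $k$. A union bound with $c$ large gives a realization in which all entries of the $k$th block row and block column are $O(\sqrt{k+1}\,2^{-3k/2})$.

Let $E=\ell^p$, or $E=c_0$ if $p=\infty$. Let $\Delta$ multiply block $k$ by $(k+1)^22^{-k\theta}$, and consider the matrix $M_0=A\Delta^{-1}$. Define $q$ by $1/q=1/2-\theta$. Each row and each column of $M_0$ in block $k$ has $O(2^k)$ nonzero entries, so its $\ell^q$ norm is
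$$O\big(2^{k/q}(k+1)^{-3/2}2^{k\theta-3k/2}\big)=O\big((k+1)^{-3/2}2^{-k}\big).$$
These norms are summable over all rows and columns. Expansion by rows if $p<2$, and by columns if $p>2$, is therefore a nuclear representation of $M_0$ on $E$.

On $E\oplus E\cong E$, put $\rho(x,y)=(0,\Delta x)$ and $M(x,y)=(M_0y,0)$. Then $M^2=\rho^2=0$ and $M\rho(x,y)=(Ax,0)$. The value $\tau(\rho)$ is the sum of the diagonal entries of $A$, namely one. Truncating $\Delta$ gives the bound on $s_n(\rho)$. Transfer both operators to $B$, extending them by zero on a complement. Finally, multiply $\rho$ by a small constant and divide $M$ by the same constant. ∎

### Proof of Lemma 3.5

We use a standard correction of approximate projections. If $\|T^2-T\|\le\delta\le1/8$, then
$$T^\flat=\tfrac12I+(T-\tfrac12I)\big(I-4(T-T^2)\big)^{-1/2}\tag{7}$$
is a projection, and $\|T^\flat-T\|\le4\delta(\|T\|+1)$. It is a limit of polynomials in $T$ without constant term. So its rank is at most that of $T$, and it is symmetric if $T$ is.

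*Step 1: passage to a Hilbert space.* The constant $K_0$ is specified in Step 5. Suppose that, for some $d,n,\epsilon$, there is a counterexample $(Z_N,\mathcal H_N)$ for every $N$. Write $C_N$ for its operator $C$. Limits in $N$ are taken along a free ultrafilter.

All finite-dimensional subspaces of the ultraproduct $\mathbf Z$ of the $Z_N$ are $d$-Euclidean. By compactness, $\mathbf Z$ has a Hilbert norm with $|z|\le\|z\|\le d|z|$. Use (F6), and identify $\mathbf Z^*$ with $\mathbf Z$ through the inner product. The dual norm satisfies $\|z\|_*\le|z|\le d\|z\|_*$. The given vectors and functionals define a finite set $F\subset\mathbf Z$.

Let $\mathcal J$ be the linear space of operators on $\mathbf Z$ induced by sequences of symmetric operators with bounded norms and bounded ranks.

A *scale* is a sequence $t=(t_N)$ of positive numbers. Write $s\ll t$ if $s_N/t_N\to0$. Two scales are equivalent if neither is $\ll$ the other. Define
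$$\Gamma_t=\big\{\big((f_N),(t_NC_Nf_N)\big):\text{ both sequences are bounded}\big\}\subset\mathbf Z\times\mathbf Z.$$
This relation is symmetric and nonnegative. It is also self-adjoint. Indeed, if $(g,y)\notin\Gamma_t$, then $(g_N,y_N)$ stays away from the graph of $t_NC_N$. By Hahn–Banach and reflexivity, it is separated from that graph by a unit functional $(g',y')\mapsto f_N(y')-g'(x_N)$ vanishing on the graph. This vanishing means that $x_N=t_NC_Nf_N$. Thus $(f,x)\in\Gamma_t$ and $\langle f,y\rangle\ne\langle g,x\rangle$.

By (F7) there is an orthogonal decomposition $\mathbf Z=\mathbf Z_t^\infty\oplus\mathbf Z_t\oplus\mathbf Z_t^0$, where
$$\mathbf Z_t^\infty=\{x:(0,x)\in\Gamma_t\},\qquad\mathbf Z_t^0=\{g:(g,0)\in\Gamma_t\}.$$
On $\mathbf Z_t$, the relation is the graph of a positive injective self-adjoint operator $A_t$. Elements $x\in\mathbf Z_t^\infty$ and $g\in\mathbf Z_t^0$ have representatives satisfying
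$$\|x_N\|_{\mathcal H_N}^2/t_N\to0,\qquad t_N[g_N,g_N]\to0.\tag{8}$$

The three spaces depend only on the class of $t$. If $s\ll t$ and $(f,x)\in\Gamma_s$, then $(0,x)\in\Gamma_t$. Hence $\mathbf Z_s^\infty\oplus\mathbf Z_s\subset\mathbf Z_t^\infty$. So the orthogonal projections $P_t$ onto $\mathbf Z_t^\infty$ increase with $t$, and inequivalent scales give orthogonal spaces $\mathbf Z_t$. Let $\mathbf Z_a$ be the closed span of all the $\mathbf Z_t$, and let $\mathbf Z_c$ be its orthogonal complement. Both are invariant under every $P_t$.

If $(f,x)\in\Gamma_t$, then $\langle\cdot,f\rangle x\in\mathcal J$. In particular,
$$\langle\cdot,g\rangle x\in\mathcal J\qquad(g\in\mathbf Z_t^0,\ x\in\mathbf Z_t^\infty).\tag{9}$$

*Step 2: there are no jumps on $\mathbf Z_c$.* For $z\ne0$, choose $t_N$ so that the distance in $Z_N$ from $z_N$ to the $\mathcal H_N$-ball of radius $\sqrt{t_N}$ equals $|z|/2$. This is possible by continuity and density. By (8), $z\notin\mathbf Z_t^\infty$. Also $z\notin\mathbf Z_t^0$, since otherwise (8) would give $|z|^2\le\|z\|_*|z|/2$.

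Let $Q$ be the orthogonal projection onto a finite-dimensional subspace of $\mathbf Z_c$. Then
$$t\mapsto\operatorname{tr}(QP_t)\ \text{ has dense range in }[0,\operatorname{rank}Q].\tag{10}$$
Otherwise, a missing interval would split the scales into a lower and an upper class. On $\mathbf Z_c$, the supremum of $P_t$ over the lower class would differ from the infimum over the upper class, with the conventions $\sup\emptyset=0$ and $\inf\emptyset=I$. A nonzero vector in the range of their difference would belong to $\mathbf Z_t^0\cup\mathbf Z_t^\infty$ for every $t$. This has just been excluded.

*Step 3: there is spectrum wherever $P_t$ increases.* We claim that, if $s\ll t$ and $\mathbf Z_s^0\cap\mathbf Z_t^\infty\ne\{0\}$, then $\mathbf Z_u\neq\{0\}$ for some scale $u$ between $s$ and $t$. The proof is a count of Lusternik–Schnirelmann type.

Suppose the claim fails. For a number $u>0$ put
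$$\kappa_N(u)=\sup\{f(r):\ \|r\|\le1,\ \|r\|_{\mathcal H_N}^2\le u,\ \|f\|\le1,\ u[f,f]\le1\}.$$
Consider sequences $(r_N)$ and $(f_N)$ admissible at a scale $u$. By (8) and the Cauchy–Schwarz inequality, they define $r\perp\mathbf Z_u^0$ and $f\perp\mathbf Z_u^\infty$. If $\mathbf Z_u=\{0\}$, then $\langle f,r\rangle=0$. Taking nearly maximizing choices shows that $\sup_{s_N\le u\le t_N}\kappa_N(u)\to0$.

Apply (8) to a nonzero element of $\mathbf Z_s^0\cap\mathbf Z_t^\infty$. There is $L\ge1$ such that, for every $\eta>0$, some index $N$ has the following properties, where the index is now omitted. First, $s\le\eta t$ and $\kappa\le\eta$ on $[s,t]$. Second, there are $x\in\mathcal H$ and $g\in Z^*$ with
$$g(x)=\|x\|=1,\qquad\|g\|\le L,\qquad\|x\|_{\mathcal H}^2\le\eta t,\qquad s[g,g]\le\eta.$$
Take $\eta=(4L+3)^{-2}$, and consider the cones
$$\mathcal K_u=\{h\in\mathcal H\setminus\{0\}:\|h\|_{\mathcal H}^2\le u\|h\|^2\}.$$
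Let $\iota(u)$ be the largest $m\ge0$ for which a continuous, odd, positively homogeneous map $\mathbb R^m\to\mathcal H$ sends all nonzero vectors into $\mathcal K_u$. By compactness of the embedding, some finite-rank operator on $\mathcal H$ has no zero in $\mathcal K_u$. Hence $\iota(u)<\infty$, by the Borsuk–Ulam theorem.

First, $\iota(t)\ge\iota(s)+1$. For $h\in\mathcal K_s\cup\{0\}$ we have $|g(h)|\le\|h\|/2$. If $w=h+bx$, it follows that $|b|\le(2L+1)\|w\|$ and $\|h\|\le(2L+2)\|w\|$. Therefore
$$\|w\|_{\mathcal H}\le\sqrt{\eta t}\,(\|h\|+|b|)\le\sqrt t\,\|w\|.$$
So any map $\varphi$ for $\mathcal K_s$ yields the map $(a,b)\mapsto\varphi(a)+bx$ for $\mathcal K_t$.

Second, $\iota(2u)\le\iota(u)$ for $u\in[s,t]$. For $h\in\mathcal H$, let $Rh$ minimize $\|h-y\|^2+\|y\|_{\mathcal H}^2/u$ over $y\in\mathcal H$. The map $R$ is odd and homogeneous. It is continuous, because $I-R$ is the proximal map of a convex function on $\mathcal H$. With $r=h-Rh$, the optimality condition reads
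$$Rh=uCf,\qquad\|f\|=\|r\|,\qquad f(r)=\|r\|^2.$$
Take $h\in\mathcal K_{2u}$, normalized by $\|h\|_{\mathcal H}^2=u$. Comparison with $y=h$ gives $\|r\|^2+u[f,f]\le1$, and hence $\|r\|_{\mathcal H}\le2\sqrt u$. Thus $\|r\|^2=f(r)\le2\eta$. Since $\|h\|\ge2^{-1/2}$, we get $\|Rh\|\ge\sqrt{2\eta}$, and
$$\|Rh\|_{\mathcal H}^2/u=f(Rh)\le\sqrt{2\eta}\,\|Rh\|\le\|Rh\|^2.$$
So $R$ maps $\mathcal K_{2u}$ into $\mathcal K_u$. Iteration gives $\iota(t)\le\iota(s)$, a contradiction.

Combining the claim with (10) gives the form that we need. *If $\operatorname{tr}(QP_s)<\operatorname{tr}(QP_t)$, there are infinitely many inequivalent scales $u$ with $s\ll u\ll t$ and $\mathbf Z_u\ne\{0\}$.*

*Step 4: a projection close to $\mathcal J$.* Fix $\delta>0$, and fix one scale in each class. Split $\mathbf Z_a$ into orthogonal *cells*: the spectral subspaces of the $A_t$ for the intervals $[(1+\delta)^l,(1+\delta)^{l+1})$, $l\in\mathbb Z$. If $Y$ is a finite-dimensional subspace of such a cell, with orthogonal projection $P_Y$, then $(1+\delta)^{-l}A_tP_Y$ belongs to $\mathcal J$ and is within $\delta$ of $P_Y$.

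Call a finite sum of such subspaces *adapted*. Since the cells are orthogonal, the orthogonal projection onto any adapted space is within $\delta$ of $\mathcal J$.

Move each element of $F$ by at most $\delta$. We may then assume that its $\mathbf Z_a$-component lies in a fixed adapted space $G_a$. By (10), we may also assume that its $\mathbf Z_c$-component lies in $(P_{t''}-P_{t'})\mathbf Z_c$, for fixed $t'\ll t''$. Let $Q$ project onto the span of these $\mathbf Z_c$-components. If $Q=0$, take $\Pi=P_{G_a}$ and go to Step 5.

By (10), choose $t'=t_0\ll\dots\ll t_m=t''$ so that $E_i=P_{t_i}-P_{t_{i-1}}$ satisfies $0<\operatorname{tr}(QE_i)\le\delta^2/2$. Put $G_i=E_iQ\mathbf Z$ and $G=\bigoplus G_i$, which contains $Q\mathbf Z$.

The next construction is an explicit substitute for the density theorem of Erdos (1968). On $G$, define
$$V=I+2\delta^{-2}\sum_{i<j}E_iQE_j,\qquad S=I-V^{-1}.$$
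The operator $S$ is strictly block upper triangular. For $y\in G$,
$$\langle Vy,y\rangle=|y|^2+\delta^{-2}\Big(|Qy|^2-\sum_i|QE_iy|^2\Big)\ge\tfrac12|y|^2+\delta^{-2}|Qy|^2.$$
The same inequality holds for $V^*$. It follows that
$$|S|\le3,\qquad|(I-S)Q|\le\delta,\qquad|(I-S^*)Q|\le\delta.\tag{11}$$

By Step 3, there are adapted spaces $G_i'$ with $\dim G_i'=\dim G_i$, built from scales strictly between $t_{i-1}$ and $t_i$ that are not used in $G_a$. Identify $G'=\bigoplus G_i'$ with $G$ by a blockwise isometry. The polynomials
$$a(x)=x^2(3-2x),\qquad b(x)=x(1-x)(3-2x),\qquad c(x)=x(1-x)(1+2x)$$
satisfy $bc=a(1-a)$. Hence
$$\Pi=I_{G_a}\oplus\begin{pmatrix}a(S)&b(S)\\c(S)&I-a(S)\end{pmatrix}\quad\text{on }G_a\oplus G\oplus G',$$
extended by zero on the orthogonal complement, is a projection. By (11), $|\Pi|\le K_1$ for an absolute constant $K_1\ge1$.

The polynomials $1-a$, $b$ and $c$ vanish at one. So (11) shows that $\Pi$ and $\Pi^*$ move each element of $F$ by $O(\delta)$, with constants depending only on $d$.

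The polynomials $a$, $b$ and $c$ vanish at zero. So $\Pi-P_{G_a\oplus G'}$ is a sum of operators from $G_j\oplus G_j'$ to $G_i\oplus G_i'$, with $i<j$. The first space lies in $\mathbf Z_{t_i}^0$ and the second in $\mathbf Z_{t_i}^\infty$. By (9), this difference belongs to $\mathcal J$. Thus $\Pi$ is within $\delta$ of $\mathcal J$.

*Step 5: conclusion.* Let $(T_N)$ represent an element of $\mathcal J$ within $\delta$ of $\Pi$. For a set of indices in the ultrafilter, $\|T_N\|\le K_1d+O(\delta)$ and $\|T_N^2-T_N\|=O(\delta)$. Moreover, $T_N$ and $T_N^*$ move the given vectors and functionals by $O(\delta)$.

Set $K_0=K_1+1$ and fix $\delta$ small. The projections $T_N^\flat$ of (7) have bounded ranks. So they satisfy the conclusion of the lemma for some large $N$, which is a contradiction. ∎

## 5. Principal components and ARB(1) estimation. Main results

Say that $B$ has *property (P)* if every covariance on $B$ admits a Kuelbs norm whose principal components $(\phi_j)$ form a Schauder basis of $B$. For that norm, (A3) holds for every compact $\rho$.

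**Theorem 5.1.**

*(i) Suppose that $B$ has a closed subspace without the approximation property. Then there is a covariance for which no sequence of projections (1) converges strongly to $I$, even if the auxiliary norm varies along the sequence. This covariance admits no uncorrelated Schauder basis. It is the covariance of a bounded law and of a Gaussian law. In particular, (P) implies type $2-\epsilon$ and cotype $2+\epsilon$ for every $\epsilon\in(0,1)$.*

*(ii) There is a reflexive space with property (P) that contains no copy of $\ell^2$.*

*(iii) Every covariance on $B$ admits a Kuelbs norm whose principal components form an unconditional basis if and only if $B$ is isomorphic to a Hilbert space.*

**Proof.** (i) Apply (F1) to the subspace $Y$, and extend the $g_i$ to $B$ with the same norms. The operator $M$ in (3) has range in $Y$ and vanishes on $Y$. Hence $M^2=0$, while $\tau(I)=1$.

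Apply Lemma 3.3 with $\rho=0$. If projections as in part (a) converged strongly to $I$, they would be uniformly bounded. Dominated convergence would then give $\tau(\Pi)\to1$, which is impossible. This covers both the projections (1) and the partial sums of an uncorrelated basis. Since $\sum\lambda_j<\infty$, the $\xi_{0j}$ may be replaced by Gaussian variables with the same variance. The last assertion follows from (F2).

(ii) Let $B$ be spanned by a subsequence $(b_i)$ of the basis in (F5), and let $R_m$ be its partial sum projections, with $R_0=0$. Below, numbers $\epsilon_m>0$ and
$$N_0=0,\qquad N_m=N_{m-1}+N(d,m+N_{m-1},\epsilon_m)$$
are determined independently of the subsequence. Choose the subsequence so sparse that, for every $m\ge0$, all subspaces of $(I-R_m)B$ of dimension at most $N_{m+1}$ are $d$-Euclidean.

Fix a covariance, and put $K=K_0d+2$. Starting from $Q_0=0$, we construct symmetric projections $Q_m$ such that
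$$\operatorname{rank}Q_m\le N_m,\qquad\|Q_m\|\le K,\qquad Q_mQ_{m-1}=Q_{m-1}Q_m=Q_{m-1},$$
$$\|(I-Q_m)R_m\|\le2^{-m},\qquad\|R_m(I-Q_m)\|\le2^{-m}.\tag{12}$$

Given $Q_{m-1}$, renorm $B$ by
$$\|x\|_m^2=\sum_{i\le m}b_i^*(x)^2+\|(I-R_m)x\|^2.$$
This norm is within a factor $\sqrt{m+1}$ of the original one. In it, all subspaces of dimension at most $N_m$ are $d$-Euclidean. Apply Lemma 3.5, with accuracy $\epsilon_m$, to Auerbach bases of $R_mB+Q_{m-1}B$ and of $R_m^*B^*+Q_{m-1}^*B^*$.

The resulting projection $P$ satisfies $PU=U+O(\epsilon_m)$ and $UP=U+O(\epsilon_m)$, for $U=R_m$ and for $U=Q_{m-1}$. Here and below, the constants depend only on $m$, $N_{m-1}$ and $d$. Consequently,
$$P=R_m+(I-R_m)P(I-R_m)+O(\epsilon_m).$$
The two norms agree on $(I-R_m)B$, so $\|P\|\le1+K_0d+O(\epsilon_m)$ in the original norm.

The symmetric operator $T=(I-Q_{m-1})P(I-Q_{m-1})$ equals $P-Q_{m-1}+O(\epsilon_m)$, and $T^2-T=O(\epsilon_m)$. Put $Q_m=Q_{m-1}+T^\flat$. This is a symmetric projection equal to $P+O(\epsilon_m)$. It has all the required properties once $\epsilon_m$ is small in terms of $m$, $N_{m-1}$ and $d$.

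By (12), $Q_m\to I$ strongly. The space $Y_m=(Q_{m+1}-Q_m)B$ has dimension at most $N_{m+1}$, and (12) shows that $\|R_my\|\le\|y\|/2$ on it. So $I-R_m$ embeds $Y_m$ in the tail with distortion at most two, and $Y_m$ is $2d$-Euclidean.

By symmetry and density, $Y_m=C(Q_{m+1}-Q_m)^*B^*$. Choose a basis of $Y_m$ that is orthonormal in $\mathcal H$ and orthogonal for its Euclidean structure. Concatenating these bases gives an uncorrelated Schauder basis of $B$, with constant at most $K+4dK$. Lemma 3.1, with $Z=B$, supplies the Kuelbs norm.

(iii) If $B$ is isomorphic to a Hilbert space, use the spectral theorem and Lemma 3.1.

Suppose that it is not. Then every finite-dimensional space $F\subset B$ lies in finite-dimensional subspaces with arbitrarily large projection constants. Otherwise, projecting first onto $G+F$ and then onto $G$ would complement all finite-dimensional $G$ uniformly, contrary to (F4). So there are independent unit vectors $v_j$, with dense span, such that the spaces $V_j=\operatorname{span}(v_1,\dots,v_j)$ have unbounded projection constants.

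Take the covariance of $\sum\lambda_j\xi_jv_j$, with independent random signs $\xi_j$. On $V_j$ we have $\|v\|_{\mathcal H}\le r_j\|v\|$, where $r_j$ depends only on $\lambda_1,\dots,\lambda_j$. Choose the $\lambda_j>0$ so that $\sum_{l>j}\lambda_l\le\mu_j:=j^{-2}/r_j$. The embedding $\mathcal H\to B$ is then within $\mu_j$ of an operator of rank at most $j$.

Suppose that $(h_i)$ is an uncorrelated basis whose coordinate projections $\Pi_A$, $A\subset\mathbb N$, all have norm at most $K$. Put $\sigma=K\sqrt{j+1}\,\mu_j$. The unit ball of $\mathcal H$ contains no $j+1$ disjointly supported vectors of $B$-norm greater than $\sigma$. Indeed, some combination of such vectors, with a unit coefficient vector in $\ell^2_{j+1}$, would have $B$-norm at most $\mu_j$. Projecting onto the term with the largest coefficient gives a contradiction.

Therefore $A=\{i:\|h_i\|>\sigma\}$ has at most $j$ elements. If $\|h\|_{\mathcal H}\le1$, cut the series of $h-\Pi_Ah$ into consecutive pieces, ending each piece as soon as its norm exceeds $\sigma$. There are at most $j$ complete pieces, each of norm at most $2\sigma$. Thus $\|h-\Pi_Ah\|\le(2j+1)\sigma$.

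For large $j$, this gives $\|v-\Pi_Av\|\le\|v\|/2$ on $V_j$. Since $|A|\le j$, the operator $(\Pi_A|_{V_j})^{-1}\Pi_A$ is well defined. It is a projection onto $V_j$ of norm at most $2K$, a contradiction. ∎

**Theorem 5.2.**

*(i) Assume H1($\theta$), and let $X$ be any ARB(1) process with*
$$\sum_{n\ge1}n^{\theta-1}s_n(\rho)<\infty.\tag{13}$$
*Then some Kuelbs norm satisfies (A3). Moreover, $\Pi_k'\rho\Pi_k\to\rho$ in $\mathcal L(B)$ for a pair of Kuelbs norms with simple eigenvalues.*

*(ii) Assume H2($p$), and put $\theta=|1/2-1/p|$. There are $\delta>0$ and an ARB(1) process with bounded innovations, injective covariance, $\|\rho\|\le1/2$ and*
$$s_n(\rho)=O(n^{-\theta}\log^2n),$$
*such that $\|\rho-\Pi_k\rho\|_{\mathcal L(B)}\ge\delta$ for every auxiliary norm and every $k$. Furthermore,*
$$\liminf_{n\to\infty}\ \inf\|\widetilde\rho_n-\rho\|_{\mathcal L(B)}\ge\delta\quad\text{almost surely},$$
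*where the infimum is over all auxiliary norms and all truncation orders in (2).*

**Proof.** (i) Taking differences of nearly best approximations gives $\rho=\sum_{m\ge0}\rho_m$, with $\operatorname{rank}\rho_m\le2^{m+2}$ and $\|\rho_m\|\le4s_{2^m}(\rho)$. By H1($\theta$), each $\rho_m$ factors through a Euclidean space as $\beta_m\alpha_m$, with
$$\|\alpha_m\|^2=\|\beta_m\|^2=O\big(2^{m\theta}s_{2^m}(\rho)\big).$$
These numbers are summable by (13). Hence $\rho=\beta\alpha$ through the Hilbert sum of those spaces, with $\alpha$ and $\beta$ compact. Lemma 3.2 gives $\Pi'_k\rho\to\rho$ and $(\Pi_k'\beta)(\alpha\Pi_k)\to\rho$.

(ii) Combine Lemmas 3.4 and 3.3. For every projection (1),
$$\nu\|\rho-\Pi_k\rho\|\ge|\tau(\rho)-\tau(\Pi_k\rho)|\ge\tfrac12.$$
By Remark 3.1, the same bound holds almost surely, for all large $n$, for every $\widetilde\rho_n$ of norm at most two. If $\|\widetilde\rho_n\|>2$, the error exceeds one. Take $\delta=\min\{1,1/(2\nu)\}$. ∎

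The infimum in (ii) is taken after the sample is drawn. So the conclusion covers norms and truncation orders that depend on the data, on $n$, and on the true $\rho$. By Remark 3.1, it also holds for ridge estimators.

**Corollary 5.1.** *Suppose that either the conditions of Theorem 5.2(i) hold, or $B$ is the space of Theorem 5.1(ii) and $\rho$ is compact. Then there are Kuelbs norms and a deterministic sequence $k_n\to\infty$ such that (2), with $k=l=k_n$, satisfies*
$$\|\widetilde\rho_n-\rho\|_{\mathcal L(B)}\to0\quad\text{almost surely}.$$
*In the second case one Kuelbs norm suffices. If the innovations are bounded, then also $\|\widetilde\rho_n(X_n)-\rho(X_n)\|\to0$ almost surely.*

**Proof.** In both cases $\Pi_k'\rho\Pi_k\to\rho$, and the eigenvalues are simple. In the second case, take $\Pi_k'=\Pi_k$, and use that both $\Pi_k$ and $\Pi_k^*$ tend strongly to the identity.

Write $\widetilde\rho_{n,k}$ for (2) with $l=k$, and set it to zero when it is undefined. The ergodic theorem gives $C_n\to C$ and $D_n\to\rho C$ in norm, almost surely. Simplicity of the eigenvalues gives $f_{n,j}\to f_j$ in $B^*$, up to signs, for each auxiliary norm. Hence $\widetilde\rho_{n,k}\to\Pi_k'\rho\Pi_k$ almost surely, for fixed $k$.

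Choose an increasing sequence $n_k$ such that
$$\mathrm P\Big(\sup_{n\ge n_k}\|\widetilde\rho_{n,k}-\Pi_k'\rho\Pi_k\|>1/k\Big)\le2^{-k}.$$
Put $k_n=k$ for $n_k\le n<n_{k+1}$, and apply the Borel–Cantelli lemma. Bounded innovations make $\|X_n\|$ bounded, which gives the last assertion. ∎

## 6. Examples: Lebesgue, Besov and continuous functions

**Lebesgue and Besov spaces.** Let $1\le p<\infty$ and $p\ne2$. The spaces $\ell^p$ and $L^p([0,1])$ satisfy H2($p$). By (F3), they also satisfy H1($|1/2-1/p|$). The same holds for the Besov spaces $B^s_{p,p}([0,1])$, which wavelets identify with $\ell^p$. Consider the processes with $s_n(\rho)=O(n^{-\gamma})$ in any of these spaces.

- If $\gamma>|1/2-1/p|$, each of them satisfies (A3) for some Kuelbs norm.
- If $\gamma<|1/2-1/p|$, one of them satisfies (A3) for no auxiliary norm.

The example in [RA] uses the supremum of the wavelet coefficients as its norm. The closed span of the wavelets in that norm is $c_0$, so its critical exponent is $1/2$. By Theorem 5.1(i), each of these spaces carries a nondegenerate Gaussian measure under which no Schauder basis has independent coordinates.

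**Continuous functions.** In $\mathcal C([0,1])$, the threshold can be expressed through smoothness. Suppose that $\rho$ maps boundedly into the Hölder space of order $\gamma\in(1/2,1]$. Piecewise linear interpolation gives $s_n(\rho)=O(n^{-\gamma})$, so Theorem 5.2(i) applies with $\theta=1/2$.

In the other direction, realize $c_0\oplus c_0$ in Lemma 3.4 by disjoint tent functions of height one, whose supports accumulate only at zero. Give the tents of block $k$ widths proportional to $2^{-k}(k+1)^{-2}$. Their closed span is complemented: assign to each tent the coefficient $x(\text{centre})-x(0)$. The resulting $\rho x$ has heights $O((k+1)^22^{-k/2}\|x\|)$ on block $k$. So the operator in Theorem 5.2(ii) can be chosen to map boundedly into every Hölder space of order less than $1/2$.

Theorem 5.1(i) applies here too. The Lévy–Ciesielski construction gives a Schauder basis of the continuous functions vanishing at zero, with independent coordinates under Wiener measure. For some nondegenerate continuous Gaussian process, no basis of this kind exists.

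## 7. Final comments

Assumption A3 is therefore a restriction on the process itself. It can fail for every Kuelbs norm even when the space has an unconditional basis, the innovations are bounded and nondegenerate, and $\rho$ is approximable at a polynomial rate. The critical exponent is $|1/2-1/p|$.

Some points are not settled here.

1. Logarithmic factors separate the two parts of Theorem 5.2 at the critical exponent.
2. The positive results are existence statements. The norms and truncation orders depend on the law of the process.
3. Under (13), one Kuelbs norm gives (A3), but Corollary 5.1 uses two. We do not know whether one always suffices for consistency in $\mathcal L(B)$.
4. Theorem 5.2(ii) concerns estimation of the operator. It does not assert that the plug-in predictor is inconsistent.
5. Property (P) is strictly weaker than being isomorphic to a Hilbert space, and implies that all subspaces have the approximation property. We have no intrinsic description of it.

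## References

Arens, R. (1961). Operational calculus of linear relations. *Pacific J. Math.* 11, 9–23.

Bay, X. and Croix, J.-C. (2017). Karhunen–Loève decomposition of Gaussian measures on Banach spaces. arXiv:1704.01448.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Candellero, E. and Kendall, W. S. (2018). Coupling of Brownian motions in Banach spaces. *Electron. Commun. Probab.* 23. arXiv:1705.08300.

Caponera, A. and Panaretos, V. M. (2022). On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287.

Davie, A. M. (1973). The approximation problem for Banach spaces. *Bull. London Math. Soc.* 5, 261–266.

Erdos, J. A. (1968). Operators of finite rank in nest algebras. *J. London Math. Soc.* 43, 391–397.

Figiel, T. and Johnson, W. B. (2016). The Lidskii trace property and the nest approximation property in Banach spaces. *J. Funct. Anal.* 271, 566–576.

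Fonf, V. P., Johnson, W. B., Pisier, G. and Preiss, D. (2003). Stochastic approximation properties in Banach spaces. *Studia Math.* 159, 103–119.

Grivaux, S. (2003). Construction of operators with prescribed behaviour. *Arch. Math.* 81, 291–299.

Heinrich, S. (1980). Ultraproducts in Banach space theory. *J. Reine Angew. Math.* 313, 72–104.

Hörmann, S. and Kidziński, Ł. (2015). A note on estimation in Hilbertian linear models. *Scand. J. Stat.* 42, 43–62.

Itô, K. and Nisio, M. (1968). On the convergence of sums of independent Banach space valued random variables. *Osaka J. Math.* 5, 35–48.

Johnson, W. B. (1980). Banach spaces all of whose subspaces have the approximation property. In *Special Topics of Applied Mathematics*, North-Holland, 15–26.

Kuelbs, J. (1970). Gaussian measures on a Banach space. *J. Funct. Anal.* 5, 354–367.

Kuo, H.-H. (1975). *Gaussian Measures in Banach Spaces*. Springer.

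Labbas, A. and Mourid, T. (2002). Estimation et prévision d'un processus autorégressif Banach. *C. R. Math. Acad. Sci. Paris* 335, 767–772.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 207–212.

Lindenstrauss, J. and Tzafriri, L. (1971). On the complemented subspaces problem. *Israel J. Math.* 9, 263–269.

Lindenstrauss, J. and Tzafriri, L. (1977). *Classical Banach Spaces I*. Springer.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Ruiz-Medina, M. D. and Álvarez-Liébana, J. (2019). Strongly consistent autoregressive predictors in abstract Banach spaces. *J. Multivariate Anal.* 170, 186–201.

Szankowski, A. (1978). Subspaces without the approximation property. *Israel J. Math.* 30, 123–129.
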